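\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage[width=15cm,height=22cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Non-diagonal perturbations of random permutation matrices]{Smallest Singular Value for Non-Diagonal Perturbations of Random Permutation Matrices with Phases}
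\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60B20, 60C05}
\keywords{Random Matrices, Least Singular Values, Random Permutations, Monomial Groups}

\begin{abstract}
Ben Arous and Dang showed that the smallest singular value of $D+M$, for $D$ diagonal and $M$ a permutation matrix, is governed by a random walk. The drift of this walk is $m=\frac1N\log|\det D|$. We show that this number still governs the problem when $D$ is not diagonal. Let $D$ be any fixed $N\times N$ matrix with $\|D\|,\|D^{-1}\|\le N^{O(1)}$, and let $M$ be a uniform permutation matrix with independent uniform phases. With high probability,
\[
\log\frac1{s_{\min}(D+M)}\le(\log N)^{O(1)}\min\Big(\frac1{|m|},\sqrt{\frac N{1+\rho}}\Big),
\]
where $\rho$ is the distance, in approximate rank, from $D$ to the monomial matrices. As a function of $m$ and $\rho$ this is optimal up to the logarithmic factor, and the worst case is diagonal. Without phases, the same bound holds unless a polynomially small change in the nonzero entries of $M$ makes $D+M$ singular.
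\end{abstract}
\maketitle

\section{Introduction}

How close to singular is a fixed matrix $D$ plus a random element of a group of unitary matrices? For the full unitary group, Rudelson and Vershynin \cite{RV} proved that $\bbP[s_{\min}(D+U)\le t]\le t^cN^C$ for every $D$. Ben Arous and Dang \cite{BD} took up the question for the group of permutation matrices, with $D=\diag(d_1,\dots,d_N)$. The sum then splits along the cycles of the permutation, and each block has an explicit inverse. For i.i.d.\ entries with $\bbE\log|d_i|\neq0$, and under regularity assumptions, they deduce polynomial bounds from the fluctuations of the random walk with steps $\log|d_i|$.

The mean step of this walk is $\frac1N\log|\det D|$, which makes sense for any invertible matrix. We ask whether it still controls the smallest singular value when $D$ is not diagonal. There are then no blocks and no walk. Off-diagonal entries could also make matters worse, since they allow a path to string together many upward excursions and skip the descents between them. We prove that, up to logarithmic factors in the exponent, this does not happen when $D$ is well conditioned and the permutation carries random phases.

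The closest earlier results concern special matrices $D$ or richer sources of randomness. Trefethen, Contedini and Embree \cite{TCE} found resolvents of size $\exp(c\sqrt N)$ for random bidiagonal matrices at zero drift. Small singular values of bidiagonal matrices are also studied in \cite{BPZ}. Basak, Cook and Zeitouni \cite{BCZ} treat shifted sums of a growing number of random permutations. For random regular digraphs of fixed degree with scalar shifts, He and Huang \cite{HH} bound the second smallest singular value polynomially, and the smallest by $e^{-o(N)}$ when the shift is a Gaussian rational. Arbitrary shifts are allowed in \cite{SSZ}, where the noise has at least polylogarithmically many entries per row, and in \cite{CDDR}, where it has a dense component. Our noise has one entry per row. We know of no earlier subexponential bound for it that covers all well-conditioned $D$.

\subsection{Statements of results}

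Let $N\ge2$ and $K\ge1$. Let $D$ be a fixed complex $N\times N$ matrix with
\begin{equation}\label{K}
\|D\|\le K,\qquad\|D^{-1}\|\le K.
\end{equation}
Let $\sigma$ be a uniform random permutation of $[N]=\{1,\dots,N\}$, and let $M_\sigma(i,j)=\mathbf 1_{\sigma(i)=j}$. For a diagonal unitary matrix $\Theta=\diag(\theta_i)$, set
\[
A=D+\Theta M_\sigma .
\]
The letters $c,C$ denote positive absolute constants. A matrix is \emph{monomial} if it has at most one nonzero entry in each row and each column.

\begin{definition}
Let $\rho$ be the least rank of a matrix $E$ such that $\|D-Q-E\|\le(KN)^{-1}$ for some monomial $Q$. Set
\[
m=\frac1N\log|\det D|,\qquad \mu=\max\Big(|m|,\sqrt{\frac{1+\rho}N}\Big).
\]
\end{definition}

Our main result concerns the monomial unitary group and its finite subgroups $(\mathbb Z/q\mathbb Z)\wr\mathcal S_N$, for $q$ polynomially large.

\begin{theorem}\label{Phases}
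Assume \eqref{K} and let $0<\eta<1$. Let the $\theta_i$ be i.i.d., independent of $\sigma$, and uniform either on the unit circle or on the $q$-th roots of unity with $q\ge C(N/\eta)^2$. Then, with probability at least $1-\eta$,
\[
s_{\min}(A)\ge\exp\Big(-\frac C\mu\log^{63}\frac{KN}\eta\Big).
\]
\end{theorem}

Suppose that $K$ and $1/\eta$ are polynomial in $N$. Then $\|A^{-1}\|\le\exp(\sqrt N\log^{O(1)}N)$ for every $D$ satisfying \eqref{K}. The bound is quasi-polynomial if $|\det D|^{1/N}$ stays away from $1$, or if $\rho\ge cN$.

The phases are used only to bound from below the quantity
\[
\delta(\sigma,\Theta)=\min\{\|Z\|:\ Z\text{ is diagonal and }D+(\Theta+Z)M_\sigma\text{ is singular}\},
\]
which is the reciprocal of a structured singular value in the sense of Doyle \cite{Doyle}. If $D$ is diagonal and $\Theta=I$, the matrix in braces is singular exactly when some cycle $\gamma$ has $\prod_\gamma d_i=(-1)^{|\gamma|}\prod_\gamma(1+z_i)$. Thus $\delta$ plays the part of the cycle determinant $c_0$ of \cite{BD}, and it does not see the excursions of the walk. The next theorem includes the plain permutation matrices.

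\begin{theorem}\label{Main}
Assume \eqref{K} and let $0<\eta<1$. With probability at least $1-\eta$ over $\sigma$, every $\Theta$ with $\delta=\delta(\sigma,\Theta)>0$ satisfies
\[
\exp\Big(-\frac C\mu\log^{63}\frac{KN}{\eta\min(1,\delta)}\Big)\le s_{\min}(A)\le\delta .
\]
\end{theorem}

The dependence on $m$ and on $\rho$ cannot be improved.

\begin{theorem}\label{Sharp}
Let $N$ be even, $|m|\le1$, and let $0\le p\le N/4$ be an integer. Let $e^{-m}D$ be the direct sum of $p$ plane rotations by $\pi/4$, of $N/2-p$ entries $e$, and of $N/2-p$ entries $e^{-1}$. Take $K=e^2$. Then $cp\le\rho\le2p$, and with probability at least $c$, for all $\Theta$,
\[
s_{\min}(A)\le Ce^{-c/\mu}.
\]
\end{theorem}

Taking $m=p=0$ shows that the worst case, $\exp(-N^{1/2+o(1)})$, occurs for a diagonal matrix. The bound on $\|D^{-1}\|$ cannot be dropped.

\begin{example}
Let $D=\diag(4^{-N},2,\dots,2)$, so that $m\to-\log2$. Let $n$ be the length of the cycle through $1$, which is uniform on $[N]$. There is a vector on this cycle, with moduli $1,2,\dots,2^{n-1}$, that is annihilated by all rows of $A$ except the first. It gives $s_{\min}(A)\le2^{2-n}$.
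\end{example}

\begin{remark}
We have not optimized the exponent $63$. Our method does not give a polynomial bound for fixed $m\ne0$, as \cite{BD} does for i.i.d.\ diagonal entries. We also do not estimate $\delta(\sigma,I)$, which can vanish identically, as it does for $D=-I$.
\end{remark}

\subsection{Organization of the paper}

If $\delta$ is not small, a diagonal similarity makes $M_\sigma A^{-1}$ of moderate size. The logarithms of its entries are heights on $[N]$, and we cut their range into levels. Section~\ref{sN} defines two properties of a level. Roughly, it is subcritical if its own minors are not large, and insulating if the minors that cross it are small. Section~\ref{sD} shows that a thick subcritical level insulates, with a better parameter. Section~\ref{sR} shows that, for a random permutation, almost all insulating levels are subcritical. In Section~\ref{sP} we alternate these two facts, conclude that the range of the heights is short, and prove the three theorems. The Appendix contains a lemma on polynomials.

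\section{Notation and sums of minors}\label{sN}

\subsection{Reduction to nonpositive drift}\label{dual}

We use only the following property of $\rho$.
\begin{itemize}
\item[(R)] If $D=Q+E_1+E_2$, with $Q$ monomial, $\|Q^{-1}\|\le2KN$ and $\|E_2\|\le(2KN)^{-3}$, then $\rank E_1\ge\rho$.
\end{itemize}
The matrix $D^{-1}$ satisfies (R) with the same $\rho$. Indeed, for such a decomposition of $D^{-1}$, the matrix $D-(Q+E_2)^{-1}$ has the rank of $E_1$, and $\|(Q+E_2)^{-1}-Q^{-1}\|\le(KN)^{-1}$.

For invertible $M$ we have $D+M=D(D^{-1}+M^{-1})M$. Passing from $(D,\Theta M_\sigma)$ to the inverses therefore changes $s_{\min}$ by at most a factor $K$, and replaces $\delta$ by a number at least $\frac12\min(1,\delta)$. So, as in \cite{BD}, we may assume that $m\le0$. We keep \eqref{K} and (R).

\subsection{Parameters}

Fix an integer $\la\ge C_0\log(KN)$, where $C_0$ is a sufficiently large absolute constant. Set
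\begin{equation}\label{par}
J=\la^8,\qquad\Lambda=\la^{10},\qquad\al=\mu\la^{-21},\qquad\tau=\la^{16}/\al,\qquad\epsilon=e^{-\tau/2}.
\end{equation}
Since $\mu\le\la$, we have $\al\le\la^{-20}$. Hence a minor of order $j$ with entries bounded by $e^{2\Lambda}$ satisfies $|\det|^\al\le2^j$. We often use that $(\sum x_i)^\al\le\sum x_i^\al$ for $x_i\ge0$, and that $[N]$ has at most $(N+1)^j$ subsets of size at most $j$. The empty minor equals $1$, and $s_k$ denotes the $k$-th largest singular value.

Write $E^\sigma=EM_\sigma^{-1}$, so that $(E^\sigma)_{uv}=E_{u,\sigma(v)}$. Put $B=D^\sigma$. Then $A$ has the same singular values as $\Theta+B$.

\subsection{Sums of minors}

For $W\subset[N]$, let
\[
\Sigma_k(E,W)=\sum|\det E_{S,S'}|^\al,
\]
where the sum is over $S,S'\subset W$ with $|S|=|S'|$ and $|S\setminus S'|\le k$. Recall the expansion
\begin{equation}\label{Laplace}
\det(E+E')_{S,S'}=\sum_{T\subset S,\ T'\subset S',\ |T|=|T'|}\pm\det E'_{T,T'}\det E_{S\setminus T,S'\setminus T'}.
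\end{equation}
It has two consequences. First, if $E'_{W,W}$ has rank at most $n$ and entries bounded by $e^{2\Lambda}$, then
\begin{equation}\label{rank}
\Sigma_k(E+E',W)\le2^n(N+1)^{2n}\,\Sigma_{k+n}(E,W)\le e^{\la n}\,\Sigma_{k+n}(E,W).
\end{equation}
Second, if all $|z_v|\le1+1/N$ and the pair $(S,S')$ occurs in $\Sigma_k(E,W)$, then
\begin{equation}\label{minor}
|\det(\diag(z)+E)_{S,S'}|\le e\,\Sigma_k(E,W)^{1/\al}.
\end{equation}

For $\kappa\ge0$ and $w\in[0,\infty)^N$, call $E$ \emph{$(\kappa,w)$-tame} if every set $S$ of rows satisfies
\[
\sum_{|T|=|S|}|\det E_{S,T}|^\al\le e^\kappa\prod_{i\in S}w_i .
\]
We call $\kappa$ the \emph{cost} and $\sum_iw_i$ the \emph{mass}.

\begin{lemma}\label{tame}\
\begin{enumerate}
\item Costs and masses add when matrices are added.
\item Every $E$ is tame with cost $0$ and mass $\sum_{i,j}|E_{ij}|^\al$.
\item Let $E$ be supported on $X\times Y$, with entries bounded by $e^\Lambda$. It is tame with cost $\la\min(|X|,|Y|)$ and mass $1$. For any $\nu>0$, it is also tame with cost $|X||Y|/\nu$ and mass at most $2\nu$.
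\item Let $E$ be a fixed tame matrix with cost $\kappa$ and mass $N\bar w>0$. Fix $k$ and $x>0$. With probability at least $1-e^{-x}$, for all $W$,
\[
\Sigma_k(E^\sigma,W)\le e^{\kappa+x}(N+1)^{2k+1}\max(1,\bar w)^{|W|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) follows from \eqref{Laplace}, and (2) from expanding the determinant. In (3), the sum over $T$ vanishes unless $S\subset X$, and it is at most $\binom{|Y|}{|S|}2^{|S|}$. This gives the first claim with $w_i=1/N$. For the second, use $\binom{|Y|}j\le e^{t|Y|}t^{-j}$ with $t=|X|/\nu$, and take $w=(2/t)\mathbf 1_X$.

For (4), let $|S|=|T|=j$. The set $\sigma^{-1}T$ is uniform, so $\bbP[|S\setminus\sigma^{-1}T|\le k]\le(N+1)^{2k}/\binom Nj$. By Maclaurin's inequality, the average of $\prod_Sw_i$ over $|S|=j$ is at most $\bar w^j$. So if the minors of order $j$ in $\Sigma_k(E^\sigma,[N])$ are given the weight $\bar w^{-j}$, the sum has expectation at most $e^\kappa(N+1)^{2k+1}$. Markov's inequality finishes the proof.
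\end{proof}

\subsection{Levels}

Given a function $b:[N]\to\{0,\dots,J-1\}$, write $W_a$, $W_{<a}$ and $W_{>a}$ for the sets where $b=a$, $b<a$ and $b>a$. We call $a$ a \emph{level}.

\begin{definition}
Let $k\ge1$ be an integer.
\begin{enumerate}
\item The level $a$ is \emph{$k$-subcritical} if $\Sigma_R(B,W_a)\le e^{\la R}$ for $R=\la^{32}k$.
\item The level $a$ is \emph{$k$-insulating} if
\[
|\det B'_{S\cup I,\,S\cup I'}|\le e^{-n\tau}
\]
whenever $k\le n\le2Jk$, $S\subset W_a$, $I\subset W_{<a}$, $I'\subset W_{>a}$, $|I|=|I'|=n$, and $B'$ is a matrix with $\|B'\|\le e^\Lambda$ and $\rank(B'-B)\le n/2$.
\end{enumerate}
\end{definition}

\section{Deterministic Bounds}\label{sD}

In this section $\sigma$ and $\Theta$ are fixed, with $\delta(\sigma,\Theta)>e^{-\la}$. The letter $Z$ denotes a diagonal matrix, and $G^Z=(\Theta+B+Z)^{-1}$. For $0<\xi\le e^{-\la}$, let
\[
L(\xi)=\log\max_{\|Z\|\le\xi}\ \max_{u,v}|G^Z_{uv}|.
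\]
Throughout the section we fix $\xi\in[e^{-\Lambda/2},e^{-\la}]$ and assume that $L=L(\xi)\ge\la^{63}/\mu$. We put
\[
\xi'=\frac\xi{2N^2},\qquad\ell=\frac LJ\ge\frac{\la^{34}}\al .
\]

\subsection{Heights}

The link between structured distance to singularity and products along cycles is due to Rump \cite{Rump}. We need a version that also controls paths.

\begin{lemma}\label{height}
There is $h:[N]\to[0,L]$ such that the matrix $\tilde G^Z=(e^{-h_u}G^Z_{uv}e^{h_v})_{u,v}$ has norm at most $e^\Lambda$ for all $\|Z\|\le\xi'$.
\end{lemma}

\begin{proof}
Let $G=G^0$, and give the step $v\to u$ the weight $\omega_{uv}=\xi|G_{uv}|/N$. The weight of a path is the product of the weights of its steps. Let $u_0,\dots,u_n$, with $n\ge1$, be either a simple path of positive weight, or a simple cycle ($u_n=u_0$) of weight greater than $1$.

Let $x$ be a vector supported on these vertices, with independent uniform arguments. Take $|x_{u_0}|=1$, and $|x_{u_j}|=\omega_{u_ju_{j-1}}|x_{u_{j-1}}|$ at the other vertices. A disc of radius $1/N$ contains at most a fraction $1/(2N)$ of the unit circle. So, with positive probability,
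\[
|(Gx)_{u_j}|\ge\tfrac1N|G_{u_ju_{j-1}}|\,|x_{u_{j-1}}|\ge|x_{u_j}|/\xi\qquad(1\le j\le n).
\]
Let $Z$ have entries $-x_u/(Gx)_u$ at $u=u_1,\dots,u_n$, and $0$ elsewhere. Then $\|Z\|\le\xi$ and $(\Theta+B+Z)Gx=x+ZGx$. For a cycle the right side is $0$, which is impossible. For a path it is $x_{u_0}e_{u_0}$, so the weight of the path is $|x_{u_n}|\le\xi|G^Z_{u_nu_0}|\le e^L$.

Let $e^{h_u}$ be the largest weight of a path ending at $u$, the trivial path included. No cycle has weight greater than $1$, so $0\le h_u\le L$ and $\omega_{uv}e^{h_v}\le e^{h_u}$. Hence $\|\tilde G^0\|\le N^2/\xi$. Since $\tilde G^Z=\tilde G^0(I+Z\tilde G^0)^{-1}$, we get $\|\tilde G^Z\|\le2N^2/\xi\le e^\Lambda$.
\end{proof}

In the rest of the section, the levels are those of $b(v)=\min(\lfloor h_v/\ell\rfloor,J-1)$. Thus $h_v-h_u\ge\ell$ whenever $u\in W_{<a}$ and $v\in W_{>a}$.

\subsection{Subcritical levels insulate}

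\begin{lemma}\label{flux}
A $2k$-subcritical level is $k$-insulating.
\end{lemma}

\begin{proof}
Write $W=W_a$, $U=W_{>a}$, $V=W_{<a}$ and $R=2\la^{32}k$. Fix $n,I,I',B'$ as in the definition, and let $W^+=W\cup I\cup I'$. On $W^+$, the matrix $B'$ differs from $B_{W,W}\oplus0$ by a matrix of rank at most $5n$. By \eqref{rank},
\begin{equation}\label{Wplus}
\Sigma_{2n}(B',W^+)\le e^{5\la n}\Sigma_{7n}(B,W)\le e^{2\la R}\le e^{4\al n\ell/\la}.
\end{equation}
For $Z$ supported on $W$ with $\|Z\|\le\xi'$, consider the square matrix
\[
Y=(\Theta+B'+Z)_{W\cup I,\,W\cup I'}.
\]
We claim that $|\det Y|\le e^{-n\ell/5}$.

The first step is an approximate form of the nullity theorem \cite{FM}. By Lemma~\ref{height}, $\|G^Z_{V,U}\|\le e^{\Lambda-\ell}$. Let $G'$ be $G^Z$ with this block replaced by $0$. Since $\|\Theta+B+Z\|\le K+2$, the matrix $G'$ is invertible, and its inverse $A'$ is within $e^{-\ell/2}$ of $\Theta+B+Z$. The space $G'\C^U$ has dimension $|U|$, lies in $\C^{W\cup U}$, and is annihilated by $A'_{W\cup V,W\cup U}$. This block therefore has rank at most $|W|$. It follows that $Y$ is within $e^{-\ell/2}$ of a matrix of rank at most $|W|+n/2$. So its $\lceil n/2\rceil$ smallest singular values are at most $e^{-\ell/2}$.

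The product of the other singular values is the norm of an exterior power of $Y$. This is a matrix of order at most $N^n$, whose entries are bounded by \eqref{minor} and \eqref{Wplus}. Hence $|\det Y|\le e^{-n\ell/4}N^ne^{1+4n\ell/\la}$, which proves the claim.

Now $\det Y$ is a multi-affine polynomial in the variables $\theta_v+Z_{vv}$, $v\in W$. Its coefficients are the numbers $\pm\det B'_{S\cup I,S\cup I'}$. By \eqref{Wplus}, Lemma~\ref{sparse} applies with $t=n\ell/5$. It bounds all of them by $e^{-n\ell/10}\le e^{-n\tau}$.
\end{proof}

\subsection{Lowering the heights}

\begin{lemma}\label{shorten}
If some level $a$ with $1\le a\le J-2$ is $1$-subcritical, then $L(\xi'/5)\le L-\ell/2$.
\end{lemma}

\begin{proof}
Keep the notation $U,W,V$. If $u\notin U$ or $v\notin V$, then $h_u-h_v\le L-\ell$, so $|G^Z_{uv}|\le e^{L-\ell+\Lambda}$. It is therefore enough to prove that $|\tilde G^Z_{uv}|\le e^{-\ell/2}$ for $u\in U$, $v\in V$ and $\|Z\|\le\xi'/5$.

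Let $t=\la^{33}/\al\le\ell/\la$ and $f(Z)=\det(\Theta+B+Z)_{W,W}$. Take $\|Z\|\le\xi'$. By \eqref{minor}, this determinant and its cofactors have modulus at most $e^{t+1}$. If $f(Z)\ne0$, the Schur complement of the $W\times W$ block of $\Theta+B+Z$ thus has norm at most $e^{2t}/|f(Z)|$. Let $T$ be this Schur complement, conjugated as in Lemma~\ref{height}. Then $T$ is the inverse of the restriction of $\tilde G=\tilde G^Z$ to $U\cup V$, and $\|T_{U,V}\|\le e^{2t-\ell}/|f(Z)|$. We have
\[
\tilde G_{U,U}T_{U,V}+\tilde G_{U,V}T_{V,V}=0,\qquad\tilde G_{V,U}T_{U,V}+\tilde G_{V,V}T_{V,V}=I.
\]
If $e^\Lambda\|T_{U,V}\|\le\frac12$, the second identity gives $\|T_{V,V}^{-1}\|\le2e^\Lambda$, and the first then gives $\|\tilde G_{U,V}\|\le2e^{2\Lambda}\|T_{U,V}\|$. Otherwise this last inequality is trivial. Consequently
\begin{equation}\label{fG}
|f(Z)|\,|\tilde G^Z_{uv}|\le e^{3t-\ell}\qquad(\|Z\|\le\xi').
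\end{equation}

The top coefficient of $f$ is $1$. By Lemma~\ref{sparse}, there is $Z_0$ with $\|Z_0\|\le\xi'/5$ and $|f(Z_0)|\ge e^{-t}$. Given $\|Z\|\le\xi'/5$, consider the disc $Z+\zeta(Z_0-Z)$, $|\zeta|\le2$, on which \eqref{fG} holds. The function $t+1-\log|f|$ is nonnegative and superharmonic in $\zeta$, and it is at most $2t+1$ at $\zeta=1$. The Poisson kernel at that point is at least $1/3$. So the mean of $\log|f|$ on $|\zeta|=2$ is at least $-6t$. By \eqref{fG} and subharmonicity, $\log|\tilde G^Z_{uv}|\le9t-\ell\le-\ell/2$.
\end{proof}

\section{The case of a random permutation}\label{sR}

This section proves the following converse to Lemma~\ref{flux}. The matrix $\Theta$ plays no role.

\begin{theorem}\label{Levels}
Fix $k\ge1$. With probability at least $1-e^{-\la k}$, for every function $b$, all but at most $\la^6$ of the $k$-insulating levels are $k$-subcritical.
\end{theorem}

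We say insulating for $k$-insulating, and we put
\[
H=\la Jk=\la^9k,\qquad r=\la^{17}k,\qquad R=\la^{32}k=\la^{15}r.
\]

\subsection{Removing the long downward entries}

We use pivots of maximal volume, as in \cite{GT}.

\begin{lemma}\label{pivot}
There is a deterministic family $\cD$ of at most $e^{H/4}$ matrices $D'$, each with $\rank(D'-D)\le Jk$ and $\|D'\|\le e^\Lambda$, with the following property. For all $\sigma$ and $b$, some $D'\in\cD$ satisfies $|D'_{u,\sigma(v)}|\le\epsilon$ whenever $b(u)<a<b(v)$ for an insulating level $a$.
\end{lemma}

\begin{proof}
Let $\epsilon_j=(2N)^jNe^{-\tau}$. Given a matrix $E$ and an invertible submatrix $E_{P,Q}$, define \emph{step $j$} as follows. For each row $u$, let $c_u=E_{u,Q}E_{P,Q}^{-1}$. If $\|c_u\|_\infty\le1$ and $\|E_{u,Q}\|_\infty>\epsilon_j$, subtract $c_uE_{P,[N]}$ from row $u$. Otherwise leave the row alone. The step changes $E$ by a matrix of rank at most $|P|$. It multiplies $E$ on the left by a matrix of norm at most $2N$, and it commutes with relabelling the columns. Let $\cD$ consist of the results of steps $1,\dots,J$, started from $D$, with all possible pivots of order at most $k$, the empty pivot included. Then $|\cD|\le(N+1)^{2Jk}\le e^{H/4}$.

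Given $\sigma$ and $b$, list the blocks $W_{<a}\times W_{>a}$ of the insulating levels in increasing order of $a$. Starting from $E=B$, we maintain two properties. Before step $j$, the blocks preceding the $j$-th have entries at most $\epsilon_j$, and all other blocks have $s_k\le\epsilon_j/(2N)$. This holds for $j=1$, because the minors of order $k$ of each block are at most $e^{-k\tau}$.

In the $j$-th block, choose $(P,Q)$ to maximize $|\det E_{P,Q}|\,\epsilon_j^{-|P|}$. Comparison with pivots of order $|P|-1$ bounds the entries of $E_{P,Q}^{-1}$ by $1/\epsilon_j$. So all singular values of $E_{P,Q}$ are at least $\epsilon_j/N$, which forces $|P|<k$. Comparison with pivots of orders $|P|$ and $|P|+1$ gives, for $(u,v)$ in the block,
\[
\|c_u\|_\infty\le1,\qquad\|E_{P,Q}^{-1}E_{P,v}\|_\infty\le1,\qquad|E_{uv}-c_uE_{P,v}|\le\epsilon_j .
\]
After the step, the modified rows of this block have entries at most $\epsilon_j$. Its other rows have entries at most $(N+1)\epsilon_j\le\epsilon_{j+1}$. An earlier block contains the columns $Q$, so its rows are not modified. A later block contains the rows $P$, so it is multiplied on the left by a matrix of norm at most $2N$. Both properties persist, and $\epsilon_{J+1}\le\epsilon$.
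\end{proof}

From now on we fix $D'\in\cD$. We will define at most ten events, depending on $D'$ but not on $b$, each of which fails with probability at most $e^{-H}$. On these events we will prove the conclusion of Theorem~\ref{Levels} for every $b$ for which $D'$ has the property in Lemma~\ref{pivot}. A union bound over $\cD$ then proves the theorem.

For such a function $b$, let $\beta(v)$ be the number of insulating levels $a\le b(v)$, and let $\beta'(j)=\beta(\sigma^{-1}j)$. If $\beta(v)\ge\beta(u)+2$, an insulating level lies strictly between $b(u)$ and $b(v)$. Therefore
\begin{equation}\label{Hess}
|D'_{ij}|>\epsilon\quad\Longrightarrow\quad\beta(i)\ge\beta'(j)-1 .
\end{equation}
Distinct insulating levels have their sets $W_a$ inside distinct sets $\{\beta=s\}$. So it suffices to prove that
\begin{equation}\label{goal}
\Sigma_R(B,\{\beta=s\})\le e^{\la R}\quad\text{for all but at most $\la^6$ integers $s$}.
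\end{equation}

\subsection{Recovering a random walk}

The entries of $D'$ of modulus at least $1/(2KN)$ contain a matching of size at least $N-Jk$. Otherwise, by K\"onig's theorem, some block $I\times I'$ with $|I|+|I'|>N+Jk$ contains no such entry. There is then a unit vector $x\in\C^{I'}$ with $Dx=D'x\in\C^I$. It satisfies $\|Dx\|\le1/(2K)$, contradicting \eqref{K}.

Relabel the columns of $D$ and $D'$ so that this matching lies on the diagonal. This composes $\sigma$ with a fixed permutation and leaves $B$ unchanged. Call the unmatched indices \emph{defects}. Let $d_i=1$ at the defects and $d_i=D'_{ii}$ elsewhere, and let $\Delta=\diag(d_i)$. Let
\[
\Gamma=\{(i,j):\ i\ne j,\ |D'_{ij}|>\epsilon\}.
\]
Fix a maximal family of pairs of $\Gamma$ no two of which share an index. Let $y$ be its size, and let $\cV$ be the set of its $2y$ indices. Every pair of $\Gamma$ has an index in $\cV$. Let $E_2$ consist of the off-diagonal entries of $D'$ outside $\Gamma$. Then
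\begin{equation}\label{dec}
D=\Delta+E_1+E_2,\qquad\rank E_1\le4y+2Jk,\qquad\|E_2\|\le N\epsilon .
\end{equation}
The matrix $D^{-1}(\Delta+E_2)$ has at most $\rank E_1$ eigenvalues different from $1$, and their moduli are $e^{O(\Lambda)}$. Hence $\sum_i\log|d_i|=mN+O(\Lambda(y+Jk))$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $\al\Lambda^2=\mu/\la$, we obtain
\begin{equation}\label{drift}
\sum_i|d_i|^{\pm\al}\le N\pm\al mN+\tfrac14\al\mu N+y+H .
\end{equation}

Write each cycle of $\sigma$ starting from its largest element, order the cycles by increasing first element, and concatenate them. This is a bijection, so the resulting list $v_1,\dots,v_N$ is a uniform ordering of $[N]$. We have $\sigma(v_t)=v_{t+1}$ unless $v_t$ ends a cycle. If $N_c$ is the number of cycles, then $\bbE2^{N_c}=N+1$. Our first event is that $N_c\le3H$. Set
\[
\nu_*=\al\mu N\la^{-15}=\mu^2N\la^{-36},\qquad\nu=\lceil\max(\nu_*,y/\la)\rceil\le N .
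\]
Cut the list at fixed positions into $\nu$ \emph{segments}, with lengths between $N/(2\nu)$ and $2N/\nu$.

Let $w_i$ be fixed positive weights with mean $\bar w$. For a fixed set $S$ of positions, Maclaurin's inequality gives $\bbE\prod_{t\in S}w_{v_t}\le\bar w^{|S|}$. So, with probability at least $1-e^{-H}$, for all $n\ge1$ and all unions $S$ of $n$ intervals,
\[
\sum_{t\in S}\log w_{v_t}\le|S|\log\bar w+H+\la n .
\]
We impose this event for two choices of weights. First take $w_i=e$ on $\cV$ and $w_i=1$ elsewhere. Since $y\le\la\nu$, we find that
\begin{equation}\label{spread}
\text{any $n$ segments contain at most $9\la n+H$ elements of $\cV$.}
\end{equation}
Next take $w_i=|d_i|^{-\al}$, for which $\log\bar w\le2\al\mu+(y+H)/N$ by \eqref{drift}. If $S$ is a union of $n=2Jk$ intervals, each inside a segment, we find that
\begin{equation}\label{loss}
\prod_{t\in S}|d_{v_t}|\ge\exp(-5\la^{15}n/\al)>2e^{-n\tau}.
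\end{equation}

A \emph{link} is an ordered pair formed by a segment and its successor, in cyclic order. Put $g=50\la$. A link is \emph{broken} if its first segment contains an $i$, and its second a $j$, with $\beta'(j)\le\beta(i)-g$.

\begin{lemma}\label{links}
At most $r$ links are broken.
\end{lemma}

\begin{proof}
Call an index \emph{clean} if it is neither a defect nor in $\cV$. A \emph{crossing} of a level $a$ is a stretch $v_t,\dots,v_{t'}$ inside one cycle and one segment, such that $v_{t+1},\dots,v_{t'}$ are clean, $b(v_t)>a>b(v_{t'})$, and $b=a$ at the interior points.

Suppose that an insulating level has $n=2Jk$ crossings in distinct segments. Let $I'$, $S$ and $I$ be the sets of their initial, interior and final points. Then $\sigma(S\cup I')=S\cup I$. So, up to sign, $\det(D')^\sigma_{S\cup I,S\cup I'}$ is a principal minor of $D'$ on clean indices. On these indices $D'=\Delta+E_2$, so the minor has modulus at least $\frac12\prod_{S\cup I}|d_i|$. By \eqref{loss}, this contradicts insulation. Hence at most $2J^2k$ segments contain a crossing of an insulating level.

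Call a segment \emph{regular} if it contains no such crossing, no end of a cycle, no defect, and at most $10\la$ elements of $\cV$. By \eqref{spread}, at most $2J^2k+3H+Jk+H\le r/2$ segments are not regular. Consider a link between two regular segments. Along it, $\beta$ drops by at most $1$ at each step, by \eqref{Hess}. Along a run of steps to clean indices within one segment it drops by at most $1$ in total, because a larger drop would produce a crossing. The drop from $i$ to $\sigma^{-1}j$ is therefore at most $40\la+3<g$.
\end{proof}

\subsection{Many disjoint off-diagonal entries, or few segments}

We first prove \eqref{goal} when $y>\la\nu_*$ or $\nu\le3r$.

\begin{lemma}\label{few}
In this case, on one further event, the following holds for all but at most $3\la g$ values of $s$. If $W=\{\beta=s\}$, each of the sets $W$ and $\sigma(W)$ meets at most $5r$ segments.
\end{lemma}

\begin{proof}
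We may assume that $\nu>3r$, and hence that $y\ge\la\nu/2$. Let $P,Q$ be sets of segments with $|P|\ge r$ and $|Q|\le\min(4|P|,2\nu/3)$. Our event is that, for all such $P,Q$, one of the $y$ chosen pairs $(i,j)$ has $j$ in $P$ and $i$ outside $Q$, and one has $i$ in $P$ and $j$ outside $Q$.

To estimate its probability, use only $\lfloor y/16\rfloor$ of the pairs, and expose the positions of their indices $j$ first. By the Chernoff bound for sampling without replacement \cite{Hoeffding}, at least $c\la|P|$ of them fall in $P$, except with probability $e^{-c\la|P|}$. Then expose their partners one at a time. At least $N/6$ positions lie outside $Q$, and at most $N/16$ positions are ever occupied. So each partner falls outside $Q$ with conditional probability at least $1/10$. The same argument applies with $i$ and $j$ exchanged. There are at most $(N+1)^{5|P|}$ pairs $(P,Q)$ for each value of $|P|$. The event thus fails with probability at most $e^{-H}$.

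Let $p_s$ be the number of segments meeting $\{\beta\ge s\}$, and $q_s$ the number meeting $\{\beta'\le s\}$. Suppose that $p_s\ge2r$. By Lemma~\ref{links}, we have $\beta'>s-g$ throughout a set $P$ of at least $p_s/2$ segments. By \eqref{Hess}, every chosen pair with $j$ in $P$ has $\beta(i)\ge s-g$. Hence $p_{s-g}>\min(2p_s,2\nu/3)$. Iterating gives $p_{s-\la g}>2\nu/3$. Symmetrically, $q_{s'}\ge2r$ implies $q_{s'+\la g}>2\nu/3$. If both held with $s-s'\ge3\la g$, more than $\nu/3>r$ links would be broken.

So, apart from $3\la g$ values of $s$, either $W$ or $\sigma(W)=\{\beta'=s\}$ meets fewer than $2r$ segments. The other set then meets at most $4r+N_c\le5r$ segments.
\end{proof}

Let $W$ be as in Lemma~\ref{few}, and let $D^0=\Delta+E_2$. By \eqref{spread}, $W\cup\sigma(W)$ contains at most $C\la r$ elements of $\cV$. So $B$ and $(D^0)^\sigma$ differ on $W\times W$ by a matrix of rank at most $C\la r$. By \eqref{drift}, $m\le0$ and $N^2\epsilon^\al\le1$, the matrix $D^0$ is tame with cost $0$ and mass $N\bar w\le N+\la^{15}\nu+2H$. Since $|W|\le10rN/\nu$, we have $\max(1,\bar w)^{|W|}\le e^{CR}$. Impose the event of Lemma~\ref{tame}(4) for $\Sigma_{2R}$, with $x=H$. Together with \eqref{rank}, it gives
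\begin{equation}\label{end}
\Sigma_R(B,W)\le e^{R}\,\Sigma_{2R}((D^0)^\sigma,W)\le e^{CR}(N+1)^{4R+1}\le e^{\la R}.
\end{equation}
This proves \eqref{goal} in the first case.

\subsection{Few disjoint off-diagonal entries}

Now assume that $y\le\la\nu_*$ and $\nu>3r$. Then $3r\le\nu_*\le\nu\le2\nu_*$ and $N/\nu\ge\la^{33}$. By (R) and \eqref{dec}, $1+\rho\le6\la\nu_*<\mu^2N$. Therefore
\begin{equation}\label{neg}
m=-\mu .
\end{equation}
The walk now has negative drift. But $\Gamma$ may still be large, because the rows and columns in $\cV$ may have many entries. We will show that, within most levels, $\Gamma$ is confined to a sparse set taken from a short deterministic list. The idea of describing such a set by a small greedy fingerprint goes back to Kleitman and Winston \cite{KW}.

View $\Gamma$ as a bipartite graph between rows and columns, and put
\[
\Xi=\la^{10}\nu,\qquad r_1=\la^{10}r .
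\]

\begin{lemma}\label{pieces}
The set $\Gamma$ can be partitioned into a remainder of at most $2\la^3\Xi$ pairs and at most $\la^3$ \emph{pieces}. Each piece lies in a rectangle $\cR\times\cC$ with $\cR\subset\cV$ or $\cC\subset\cV$. After the deletion of any $\la^{-3}|\cR|$ or fewer rows and any $\la^{-3}|\cC|$ or fewer columns, more than $\Xi$ of its pairs are left.
\end{lemma}

\begin{proof}
Treat separately the pairs with row in $\cV$, and the others, whose column is in $\cV$. Suppose that $n>\la^3\Xi$ pairs are left in one of these two graphs. Sort its non-isolated rows and columns into dyadic classes by degree. Some class $\cR$ of rows, with degrees in $(d/2,d]$, and some class $\cC$ of columns span at least $n/\la^2$ pairs. Remove these pairs as a piece. Since $d|\cR|\le2n$, a fraction $\la^{-3}$ of $\cR$ meets at most $2n/\la^3$ pairs, and the same holds for $\cC$. At least $n/(2\la^2)>\Xi$ pairs survive both deletions. The process stops after at most $2\la^2\log N+1$ rounds in each graph.
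\end{proof}

Fix a piece, and let adjacency refer to that piece. A \emph{fingerprint} is a set $F$ of its columns or a set $F$ of its rows. For $F\subset\cC$, let $X(F)\subset\cR$ be the set of neighbours of $F$. Let $Y(F)\subset\cC$ be the set of columns with more than $\Xi/|\cC|$ neighbours outside $X(F)$. For $F\subset\cR$, symmetrically, $Y(F)$ is the set of neighbours of $F$, and $X(F)$ is the set of rows with more than $\Xi/|\cR|$ neighbours outside $Y(F)$. In both cases,
\begin{equation}\label{left}
\text{at most $\Xi$ pairs of the piece avoid both $X(F)$ and $Y(F)$.}
\end{equation}

\begin{lemma}\label{birthday}
On one further event, the following holds for all pieces and all fingerprints $F,F'$. Let $X=X(F)$ and $Y=Y(F')$. If $\beta(i)\ge\beta'(j)+g$ for all $i\in X$ and $j\in Y$, then
\[
\min(|X|,|Y|)\le\la^2r\qquad\text{or}\qquad|X||Y|\le\la^3\nu\,(|F|+|F'|+r).
\]
\end{lemma}

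\begin{proof}
By Lemma~\ref{links}, the hypothesis implies that at most $r$ links lead from a segment meeting $X$ to a segment meeting $Y$. This last condition does not involve $b$. We bound the probability that it holds together with \eqref{spread}, for fixed $F,F'$ violating both inequalities.

Suppose that $\cR\subset\cV$; the other case is symmetric. Fix disjoint sets $X'\subset X$ and $Y'\subset Y$ with $|X'|\ge|X|/3$ and $|Y'|\ge|Y|/3$. Condition on the positions of $X'$. By \eqref{spread}, we may assume that they meet at least $|X|/(30\la)\ge2r$ segments. Discard $r$ of these, in at most $(N+1)^r$ ways. The successors of the others contain at least $|X|N/(120\la\nu)$ positions, and at least half of these are unoccupied. The probability that $Y'$ avoids them is at most
\[
\exp\Big(-\frac{|X||Y|}{720\la\nu}\Big)\le\exp\Big(-\frac{\la^2}{720}(|F|+|F'|+r)\Big).
\]
The sum over the pieces, the fingerprints and the discarded segments is at most $e^{-H}$.
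\end{proof}

Call a rectangle $X\times Y$ \emph{small} if $\min(|X|,|Y|)\le r_1$ or $|X||Y|\le\nu r_1$. A \emph{container} is the union of a small rectangle and at most $\Xi$ further pairs.

\begin{lemma}\label{cont}
Each piece has a deterministic list of at most $e^{\la r_1}$ containers with the following property. For all but at most $3\la g$ values of $s$, one container in the list includes all pairs $(i,j)$ of the piece with $\beta(i)=\beta'(j)=s$.
\end{lemma}

\begin{proof}
The list has three kinds of members. For each $F\subset\cC$ such that $|F|\le r_1$ and $X(F)\times\cC$ is small, take this rectangle together with the pairs in \eqref{left}. For $F\subset\cR$, do the same with $\cR\times Y(F)$. Finally, take $\cR\times\cC$ if it is small.

We define sets $F_s\subset\cC$ by descending induction, with $F_s=\emptyset$ for $s>J$. Start from $F=F_{s+1}$. As long as $Y(F)$ contains a column $j$ with $\beta'(j)\ge s$, add one such column to $F$. Let $F_s$ be the result, and write $X_s=X(F_s)$ and $Y_s=Y(F_s)$. Then $\beta'\le s-1$ on $Y_s$, and \eqref{Hess} gives $\beta\ge s-1$ on $X_s$. Each added column brings more than $\Xi/|\cC|$ new rows, so
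\begin{equation}\label{Fsize}
|F_s|\le\min\big(|X_s|,\ |\cC|,\ |X_s||\cC|/\Xi\big).
\end{equation}

Suppose that $|X_{s-\la g}|\le\la^{-3}|\cR|$. Since $2^{\la-1}>N$, there is $t\in\{s,s-g,\dots,s-(\la-1)g\}$ with $|F_{t-g}|\le2|F_t|$. By Lemma~\ref{pieces} and \eqref{left}, $|Y_{t-g}|>\la^{-3}|\cC|$. Apply Lemma~\ref{birthday} to $X_t$ and $Y_{t-g}$. Either $\min(|X_t|,|\cC|)\le\la^5r$, or
\[
\la^{-3}|X_t||\cC|\le\la^3\nu(3|F_t|+r)\le3\la^{-7}|X_t||\cC|+\la^3\nu r .
\]
In both cases $X_t\times\cC$ is small, and $|F_t|\le r_1$ by \eqref{Fsize}. The same is then true for $F_s\subset F_t$. A column with $\beta'(j)=s$ lies outside $Y_s$, so the container of $F_s$ has the required property.

The symmetric construction adds rows with $\beta(i)\le s$, by ascending induction. It gives sets $F'_s\subset\cR$ with $|F'_s|\le|\cR||\cC|/\Xi$, and with $\beta'\le s+1$ on $Y'_s=Y(F'_s)$. It provides a container whenever $|Y'_{s+\la g}|\le\la^{-3}|\cC|$.

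Suppose that neither condition holds for more than $3\la g$ values of $s$. Two of these values satisfy $s-s'\ge3\la g$. Apply Lemma~\ref{birthday} to $X_{s-\la g}$ and $Y'_{s'+\la g}$. Either $\min(|\cR|,|\cC|)\le\la^5r$, or
\[
\la^{-6}|\cR||\cC|\le2\la^{-7}|\cR||\cC|+\la^3\nu r .
\]
So $\cR\times\cC$ is small, and it serves for every $s$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{Levels}]
Choose one listed container for each piece. Form $D^0$ by adding to $\Delta+E_2$ the entries of $D'$ on the remainder, and on the intersection of each piece with its container. There are at most $e^{\la^4r_1}\le e^R$ such matrices, all deterministic. Apart from the small rectangles, $D^0$ has at most $3\la^3\Xi$ entries in $\Gamma$. By Lemma~\ref{tame}, \eqref{drift} and \eqref{neg}, $D^0$ is tame with cost at most $\la^4r_1\le R$ and mass at most
\[
N-\tfrac34\la^{15}\nu_*+y+H+1+6\la^3\Xi+2\la^3\nu\le N+2H .
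\]
Our last event is that the bound of Lemma~\ref{tame}(4) for $\Sigma_{2R}$, with $x=R+H$, holds for all these matrices.

By Lemma~\ref{cont}, for all but $3\la^4g\le\la^6$ values of $s$, one of them agrees with $D'$ on $\{\beta=s\}\times\{\beta'=s\}$, except at the defects. For $W=\{\beta=s\}$, the matrices $B$ and $(D^0)^\sigma$ then differ on $W\times W$ by a matrix of rank at most $2Jk$. So \eqref{end} holds again, and \eqref{goal} is proved.
\end{proof}

\section{Proofs of the main theorems}\label{sP}

\subsection{Proof of Theorem~\ref{Main}}

The upper bound holds because $s_{\min}(A)$ is the distance from $A$ to the singular matrices. For the lower bound, make the reduction of Section~\ref{dual} and fix $\la$. With probability at least $1-2e^{-\la}$, the conclusion of Theorem~\ref{Levels} holds for all $k$. We work on this event, and take any $\Theta$ with $\delta(\sigma,\Theta)>e^{-\la}$.

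Let $\xi\in[e^{-\Lambda/2},e^{-\la}]$ satisfy $L(\xi)\ge\la^{63}/\mu$, and consider the levels of Section~\ref{sD}. They are all $k$-subcritical for $k=2^{\lceil\log_2N\rceil}$, since $\Sigma_R(B,[N])\le8^N$. By Lemma~\ref{flux} and Theorem~\ref{Levels}, halving $k$ loses at most $\la^6$ levels. So all but $\la^7$ of the $J=\la^8$ levels are $1$-subcritical. Lemma~\ref{shorten} now gives
\begin{equation}\label{contract}
L\Big(\frac\xi{10N^2}\Big)\le\Big(1-\frac1{2J}\Big)L(\xi).
\end{equation}

Start from $\xi_0=e^{-\la}/2$. If $\|Z\|\le\xi_0$, every eigenvalue of $\Theta+B+Z$ has modulus at least $\xi_0$, by the definition of $\delta$. Cramer's rule then gives $L(\xi_0)\le2\la N$. After at most $2J\log N+1$ applications of \eqref{contract}, we reach $L(\xi)<\la^{63}/\mu$. The radius stays above $e^{-\Lambda/2}$ throughout, because $\log N\le\la/C_0$. Taking $Z=0$, and allowing for the factor $K$ from Section~\ref{dual}, we obtain
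\[
s_{\min}(A)\ge(KN)^{-1}\exp(-\la^{63}/\mu)\ge\exp(-2\la^{63}/\mu).
\]
Finally, take a union bound over all integers $\la\ge C_0\log(KN/\eta)$. For each $\Theta$, use the smallest such $\la$ with $e^{-\la}<\frac12\min(1,\delta)$.\qed

\subsection{Proof of Theorem~\ref{Phases}}

We bound $\delta$ by a fractional moment argument, in the spirit of \cite{AM}. Fix $\sigma$, and first let the $\theta_i$ be uniform on the circle. Then $\sup_z\bbE|\theta_i-z|^{-1/2}\le C$. Integrating one variable at a time gives $\bbE|\det(\Theta_{S,S}+Y)|^{-1/2}\le C^{|S|}$ for every fixed matrix $Y$.

Let $G=(\Theta+B)^{-1}$. By the Schur complement formula, almost surely $G_{S,S}=(\Theta_{S,S}+Y)^{-1}$ with $Y$ independent of $\Theta_{S,S}$. Hence $\bbE|\det G_{S,S}|^{1/2}\le C^{|S|}$. Since $\det(I+ZG)=\sum_S\det Z_{S,S}\det G_{S,S}$,
\[
\bbP[\delta\le\xi]\le\bbP\Big[\sum_{S\ne\emptyset}\xi^{|S|/2}|\det G_{S,S}|^{1/2}\ge1\Big]\le(1+C\sqrt\xi)^N-1 .
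\]
So $\delta\ge c(\eta/N)^2$ with probability at least $1-\eta/2$. Rounding each $\theta_i$ to the nearest $q$-th root of unity changes $\delta$ by at most $\pi/q$. The same bound, with a smaller $c$, therefore holds in the discrete case. Now apply Theorem~\ref{Main} with $\eta/2$.\qed

\subsection{Proof of Theorem~\ref{Sharp}}

Clearly $\rho\le2p$. If $Q$ is monomial, $D-Q$ has at most three nonzero entries in each row and column. Each of its $2p$ rows that come from the rotations has an entry of modulus at least $1/4$. A greedy choice gives a monomial submatrix of order at least $cp$ made of such entries. Hence $\rho\ge cp$.

The rest is the test vector argument of \cite{BD}. Let $n=\lfloor\frac1{16}\min(m^{-2},N/(p+1))\rfloor$, so that $1/\mu\le C\sqrt{n+1}$. If $n$ is bounded, the claim follows from $\|A\|\le1+e^2$. So assume that $n$ is large.

Choose $u_0$ uniformly among the indices outside the rotations, and let $u_{t+1}=\sigma(u_t)$. With probability at least $1-2n(2p+1)/(N-2n)\ge\frac12$, the indices $u_0,\dots,u_{2n}$ are distinct and outside the rotations. Given this, the numbers $\log D_{u_tu_t}-m$, $0\le t<2n$, are sampled without replacement from a balanced population of at least $8n$ signs. By the central limit theorem for the hypergeometric law, with probability at least $c$ the first $n$ of them sum to at least $2\sqrt n$ and the next $n$ sum to at most $-2\sqrt n$.

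Set $x_{u_0}=1$ and $x_{u_{t+1}}=-D_{u_tu_t}x_{u_t}/\theta_{u_t}$ for $t<2n$, and let $x$ vanish elsewhere. Then $\|Ax\|\le1+e^2|x_{u_{2n}}|$. Since $|m|n\le\sqrt n$, we have $|x_{u_n}|\ge e^{\sqrt n}\max(1,|x_{u_{2n}}|)$. Thus $s_{\min}(A)\le(1+e^2)e^{-\sqrt n}$.\qed

\appendix
\section{Polynomials with few large coefficients}

The parameters are those of \eqref{par}. The proof below isolates one monomial by means of random subsets. This is the device of Valiant and Vazirani \cite{VV}, in the polynomial form used in \cite{BRS}.

\begin{lemma}\label{sparse}
Let $W\subset[N]$ and $f(z)=\sum_{S\subset W}c_S\prod_{v\in S}z_v$. Let $|\theta_v|=1$, $e^{-\Lambda}\le\xi\le1/N$ and $t\ge1/\al$. Assume that $\sum_S|c_S|^\al\le e^{\al t}$, and that $|f|\le e^{-t}$ on the polydisc $\{|z_v-\theta_v|\le\xi\}$. Then $|c_S|\le e^{-t/2}$ for all $S$.
\end{lemma}

\begin{proof}
Write $\|\cdot\|$ for the supremum on the polydisc. Let $f_1$ be the sum of the terms with $|c_S|>e^{-2t}$. There are at most $e^{3\al t}$ of them. The other terms contribute at most $e\cdot e^{-2t(1-\al)}e^{\al t}\le e^{-t}$. So $\|f_1\|\le2e^{-t}$.

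Fix a set $S_0$ occurring in $f_1$. For $X\subset W$, let
\[
T_X=1-\sum_{v\in X\setminus S_0}z_v\partial_v-\sum_{v\in X\cap S_0}(1-z_v\partial_v).
\]
This operator multiplies the monomial of $S$ by $1-|(S\triangle S_0)\cap X|$. A multi-affine polynomial $\varphi$ satisfies $\|\partial_v\varphi\|\le\|\varphi\|/\xi$, and so $\|T_X\varphi\|\le e^{2\Lambda}\|\varphi\|$.

Choose $j$ uniformly in $\{1,\dots,\lceil\log_2N\rceil+1\}$, and put each $v$ in $X$ independently with probability $2^{-j}$. For $S\ne S_0$, one value of $j$ satisfies $\frac14<2^{-j}|S\triangle S_0|\le\frac12$. Given that value, $|(S\triangle S_0)\cap X|=1$ with probability at least $1/8$. Thus, for any family of monomials other than that of $S_0$, some $T_X$ annihilates at least a fraction $1/\la$ of them. A product of at most $4\la\al t$ such operators therefore maps $f_1$ to $c_{S_0}\prod_{S_0}z_v$. Evaluating at $z=\theta$ gives $|c_{S_0}|\le2e^{-t}e^{8\Lambda\la\al t}\le e^{-t/2}$.
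\end{proof}

\end{document}
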